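\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ascr}{\mathcal{A}}
\newcommand{\Cscr}{\mathcal{C}}
\newcommand{\Escr}{\mathcal{E}}
\newcommand{\Gscr}{\mathcal{G}}
\newcommand{\Hscr}{\mathcal{H}}
\newcommand{\Jscr}{\mathcal{J}}
\newcommand{\Mscr}{\mathcal{M}}
\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\Wscr}{\mathcal{W}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Dmax}{D_{max}}
\newcommand{\lra}{\longrightarrow}
\newcommand{\tup}[1]{\langle#1\rangle}

\title{Timed Multiset Rewriting Beyond Balanced Systems:
A Verification Trichotomy for Facts of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Time-Sensitive Distributed Systems, for instance teams of drones watching an
area, have to meet timed goals forever. Kanovich, Ban Kirigin, Nigam, Scedrov
and Talcott modelled them by multiset rewriting and proved that
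\emph{realizability} and \emph{survivability} are PSPACE-complete for
progressive systems. Such systems are \emph{balanced}: no rule changes the
number of facts. This paper keeps their discrete time, lazy time sampling and
bound on the size of facts, and relaxes balance. A \emph{weighting} assigns
natural numbers to predicates so that no rule gains weight and every rule that
consumes a fact of weight zero loses weight. We prove that both problems are in
EXPSPACE for systems with a weighting, although configurations may grow without
bound and guards may compare arbitrarily old facts. The problems remain
PSPACE-complete if weights are unary and facts of weight zero are handled
\emph{simply}: through ground atoms, with unary time constants, and with distinct
timestamps for repeated atoms. This class properly contains the balanced systems.
Finally, fix any finite set of rule shapes, where a shape lists how many facts of
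each predicate are consumed and created, and allow balanced rewriting of all
other predicates. Both problems are then PSPACE-complete if the shapes have a
positive weighting, EXPSPACE-complete if they have a weighting but no positive
one, and undecidable if they have none.
\end{abstract}

\section{Introduction}

Autonomous devices such as drones are expected to operate indefinitely while
respecting explicit time constraints. What they may do often depends on what has
happened to them before, so they keep records and consult them.

As a running example, take a team of drones that patrol a grid. A drone makes a
timestamped log entry whenever a gust displaces it and whenever it lands hard.
Regulations forbid certain combinations of entries, say two gusts in quick
succession and a later hard landing, all since the drone was last serviced.
Entries do not expire. The team may also change in size, as when a carrier splits
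into two small drones.

Kanovich, Ban Kirigin, Nigam, Scedrov and Talcott~\cite{source} proposed timed
Multiset Rewriting (MSR) as a language for such Time-Sensitive Distributed
Systems. They asked whether some infinite execution meets the goals
(\emph{realizability}) and whether, in addition, all do (\emph{survivability}).
Their main theorem states that both problems are PSPACE-complete for
\emph{progressive timed systems} (PTS) with facts of bounded size. Later work
treats further properties~\cite{report,resilience} and reachability in dense
time~\cite{dense}. All of these upper bounds are for \emph{balanced} systems, in
which each rule creates as many facts as it consumes. When balance is simply
dropped, even reachability is undecidable (see~\cite[Table~1]{dense}).

Our example is not balanced, and the method of~\cite{source} does not apply to
it. That method lists the facts of a configuration with their truncated time
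differences, and a log gives infinitely many such lists. Old entries cannot be
discarded, because a guard may compare them with each other and with the
timestamps of other old facts. Nor can they be approximated: time passes only
when no rule applies, so the absence of a combination of entries matters as much
as its presence.

This paper makes three contributions. As in~\cite{source}, time is discrete, the
time sampling is lazy, facts have bounded size, and rules create no fresh values.
\begin{enumerate}
\item We replace balance by the existence of a \emph{weighting}
(Section~\ref{sec:msr}), which can be checked in polynomial time and covers the
example (Section~\ref{sec:drones}). For systems with a weighting, realizability
and survivability (Section~\ref{sec:prop}) are in EXPSPACE
(Theorem~\ref{th:exp}).

\item We extend the PSPACE-completeness theorem of~\cite{source} to \emph{simple}
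instances with unary weights (Theorem~\ref{th:pspace}). In these, log entries are
read through ground atoms, the time constants attached to them are unary, and
repeated atoms have distinct timestamps. Neither the length of the log nor the
number of entries that a rule inspects is bounded. Every balanced system,
progressive or not, is covered.

\item We show that weightings mark the exact limit among conditions that only
count, per predicate, the facts that rules consume and create. For every fixed
finite set of such counts, used alongside balanced rewriting of other predicates,
both problems are PSPACE-complete, EXPSPACE-complete or undecidable. Weightings
determine which (Corollary~\ref{cor:tri}).
\end{enumerate}
Section~\ref{sec:related} discusses related work and the ideas that we borrow.
The longer proofs are in the appendices.

\section{Weighted Timed Multiset Rewriting Systems}
\label{sec:msr}

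We recall the model of~\cite{source}. Facts are atomic formulas over a finite
typed first-order alphabet $\Sigma$. A \emph{configuration} is a finite multiset
of ground facts $F@t$ with timestamps $t\in\Nat$. It contains exactly one fact
$Time@t$, whose timestamp is the \emph{global time}. A \emph{timed MSR} $\Ascr$
consists of the rule Tick, $Time@T\lra Time@(T+1)$, and finitely many
\emph{instantaneous} rules
\[
\begin{array}{l}
Time@T,\ \Wscr,\ F_1@T_1,\ldots,F_n@T_n \mid \Cscr \ \lra\\
\qquad Time@T,\ \Wscr,\ G_1@(T+D_1),\ldots,G_{n'}@(T+D_{n'}).
\end{array}
\]
The rule \emph{consumes} the $F_i$, \emph{creates} the $G_j$ with \emph{delays}
$D_j\in\Nat$, and only reads the side condition $\Wscr$. None of these facts is
$Time$, and every variable occurs in a timestamped fact on the left. The guard
$\Cscr$ is a set of constraints $U>V\pm D$ and $U=V\pm D$, where $U,V$ are time
variables and $D\in\Nat$. As time is discrete, $\geq$ is expressible too.

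A \emph{pattern} is a multiset of timestamped facts with variables, called its
\emph{atoms}, together with constraints on their time variables. We assume that
each atom has its own time variable; a repeated variable abbreviates an equality
constraint. A \emph{match} in a configuration $\Sscr$ is a ground substitution
that satisfies the constraints and turns the atoms into a sub-multiset of
$\Sscr$. The left side of a rule, with its guard, is a pattern. Given a match,
the rule removes the consumed facts and adds the created ones. A \emph{trace} is
a finite or infinite sequence of such steps and Ticks.

An instantaneous rule is \emph{balanced} if $n=n'$. We call it \emph{progressing}
if some $D_j\geq1$ and its guard contains $T\geq T_i$ for all $i\leq n$. A PTS is
a timed MSR whose instantaneous rules are balanced and progressing.

\begin{definition}
\label{def:weight}
Let $w$ map predicates to natural numbers, with $w(Time)=1$. A fact has the
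weight of its predicate, and a multiset has the sum of the weights of its facts.
Facts and atoms of weight zero are \emph{light}; the others are \emph{heavy}. The
map $w$ is a \emph{weighting} of $\Ascr$ if every instantaneous rule
\begin{itemize}
\item creates at most as much weight as it consumes, and
\item creates strictly less weight than it consumes if it consumes a light fact.
\end{itemize}
A weighting is \emph{positive} if no predicate has weight zero.
\end{definition}

A system is balanced exactly when every rule preserves the constant weight $1$.
In general, light facts may be created and read without limit. Since the total
weight is a natural number that never increases, we have the following bounds.

\begin{proposition}
\label{prop:bounds}
Let $w$ be a weighting of $\Ascr$. In any trace from $\Sscr_0$, each
configuration has at most $w(\Sscr_0)$ heavy facts, and at most $w(\Sscr_0)$
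steps consume a light fact.
\end{proposition}

To state in what sense Definition~\ref{def:weight} is optimal, we group systems
by the numbers of facts that their rules consume and create.

\begin{definition}
Let $\Pi$ be a finite set of predicate symbols other than $Time$. A \emph{shape}
is a pair $(a,b)\in\Nat^\Pi\times\Nat^\Pi$. A rule has this shape if it consumes
$a(P)$ and creates $b(P)$ facts with predicate $P$, for each $P\in\Pi$, and it
consumes and creates equally many facts with predicates outside $\Pi$. For a
finite set $\Phi$ of shapes, a \emph{$\Phi$-system} is a timed MSR in which every
instantaneous rule has a shape in $\Phi\cup\{(0,0)\}$.
\end{definition}

The arities and arguments of facts, the side conditions and the guards of a
$\Phi$-system are unrestricted. After renaming its predicates, any PTS is a
$\Phi$-system.

A \emph{weighting of $\Phi$} is a vector $w\in\Nat^\Pi$ such that
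$w\cdot b\leq w\cdot a$ for all $(a,b)\in\Phi$, with strict inequality whenever
$a(P)>0$ for some $P$ with $w(P)=0$. Extended by $1$ outside $\Pi$, it is a
weighting of every $\Phi$-system. Appendix~\ref{app:lp} proves the following.

\begin{proposition}
\label{prop:lp}
Given a set of shapes or a timed MSR, one can decide in polynomial time whether
it has a weighting and whether it has a positive one, and compute one if so.
\end{proposition}

\section{Programming Drones that Keep Logs}
\label{sec:drones}

Following~\cite{source}, the fact $Dr(Id,X,Y,E)$ describes a drone at position
$(X,Y)$ with $E$ units of energy, and $(x_b,y_b)$ is the base. We omit $Time@T$
and the constraints that consumed facts are not in the future. The first rule
below is included for each windy cell $(x,y)$ whose northern neighbour lies in
the grid.
\[
\small
\begin{array}{l}
Dr(Id,x,y,E)@T \lra Dr(Id,x,y+1,E)@(T+1),\ Gust(Id)@T\\[2pt]
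Dr(Id,x_b,y_b,E)@T \lra Dr(Id,x_b,y_b,E)@(T+1),\ Hard(Id)@T\\[2pt]
Dr(Id,x_b,y_b,E)@T,\ Serv(Id)@T' \lra Dr(Id,x_b,y_b,E)@(T+1),\ Serv(Id)@T\\[2pt]
Carrier(X,Y,E)@T \lra Dr(d1,X,Y,E)@(T+1),\ Dr(d2,X,Y,E)@(T+1)\\[2pt]
Waiver@T',\ Hard(id)@T'' \lra Waived(id)@(T+1) \qquad (id\in\{d1,d2\})
\end{array}
\]
The first two rules log gusts and hard landings, and the third services a drone.
The fourth splits a carrier. The last spends a waiver to strike a hard landing
from the log. Only the third rule is balanced.

We obtain a weighting by giving $Carrier$ weight $2$, giving $Dr$, $Serv$ and
$Waiver$ weight $1$, and making the other three predicates light. The rules
of~\cite{source} for moving, charging and taking pictures can be added, with
weight $1$ for the points of interest.

Suppose that we also let a drone earn waivers, by a rule that consumes a $Dr$
fact and creates a $Dr$ fact and a $Waiver$. Then both $Waiver$ and $Hard$ must be
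light, so the last rule cannot lose weight and no weighting exists. By
Theorem~\ref{th:undec}, rules of these shapes suffice to simulate counter
machines.

\section{Quantitative Temporal Properties}
\label{sec:prop}

The definitions in this section come from~\cite{source}. A \emph{critical
configuration specification} $\CS$ is a finite set of patterns. A configuration
is \emph{critical} if one of them has a match in it. A trace is \emph{compliant}
if none of its configurations is critical.

\begin{example}
\label{ex:crit}
For drone $d1$, the regulation from the introduction is the pattern
\[
\begin{array}{l}
\langle\,\{Serv(d1)@T_0,\ Gust(d1)@X_1,\ Gust(d1)@X_2,\ Hard(d1)@X_3\},\\
\ \ \{X_1>T_0,\ X_2>X_1,\ X_1\geq X_2-3,\ X_3>X_2\}\,\rangle .
\end{array}
\]
The two gusts may lie arbitrarily far from the service and from the landing.
\end{example}

A trace uses the \emph{lazy time sampling}, or is \emph{lazy}, if it applies Tick
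only to configurations in which no instantaneous rule is applicable.

\subsection{Verification Problems}

\begin{definition}
Fix $\CS$ and an initial configuration $\Sscr_0$. Call an infinite trace
\emph{good} if it is compliant and contains infinitely many Ticks. A timed MSR is
\emph{realizable} if some infinite lazy trace from $\Sscr_0$ is good. It
satisfies \emph{survivability} if it is realizable and all infinite lazy traces
from $\Sscr_0$ are good.
\end{definition}

\section{Complexity Results}
\label{sec:complex}

An \emph{instance} consists of $\Sigma$, $\Ascr$, $\CS$, $\Sscr_0$ and a number
$k$ in unary. As in~\cite{source}, we assume that each fact in a lazy trace from
$\Sscr_0$ has at most $k$ alphabet symbols. Timestamps, delays and the constants
of constraints are written in binary, and $\Dmax$ is the largest of them. We write
$N$ for the length of the instance and $m$ for the number of facts in $\Sscr_0$.
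The \emph{patterns of the instance} are those of $\CS$ and the left sides of the
instantaneous rules; $v$ is the largest number of atoms in one of them.

Given a weighting $w$, let $d$ be the least positive integer that exceeds
\begin{itemize}
\item every constant in a constraint involving the time variable of a light atom,
\item the delay of every created light fact, and
\item the amount by which any light fact of $\Sscr_0$ is ahead of the global time.
\end{itemize}
Then $d\leq\Dmax+1$, and at global time $t$ all light facts have timestamps at
most $t+d$.

\begin{definition}
An instance is \emph{simple} for $w$ if
\begin{description}
\item[(S1)] the light atoms of its patterns contain no term variables;
\item[(S2)] $d\leq N$, as happens when the numbers defining $d$ are written in
unary;
\item[(S3)] whenever two light atoms of a pattern have the same fact, the
constraints of that pattern force their timestamps to differ.
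\end{description}
\end{definition}

An instance without light predicates is simple. So is the system of
Section~\ref{sec:drones} with Example~\ref{ex:crit} and an initially empty log.
Constraints between heavy atoms may have binary constants in a simple instance.

\subsection{PSPACE and EXPSPACE Upper Bounds}

Fix an instance and a weighting $w$. We first set aside the light facts that will
never be consumed. We then express matching against them as reachability in a
directed graph, of which only a small part needs to be remembered.

\subsubsection{Split Configurations}
Let $B=m+(v+1)\,w(\Sscr_0)$. A \emph{split configuration} is a pair
$(\Escr,\Hscr)$ such that $\Escr\uplus\Hscr$ is a configuration, the
\emph{explicit part} $\Escr$ has at most $B$ facts, and the \emph{archive}
$\Hscr$ contains only light facts. A \emph{split step} between split
configurations is one of the following.
\begin{itemize}
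\item A Tick, provided that no instantaneous rule applies to $\Escr\uplus\Hscr$.
\item An instantaneous rule, with a match in $\Escr\uplus\Hscr$ whose consumed
facts form a sub-multiset of $\Escr$. These are removed from $\Escr$. Created
heavy facts are put into $\Escr$, and each created light fact is put into either
$\Escr$ or $\Hscr$.
\end{itemize}

\begin{lemma}
\label{lem:split}
The finite and infinite lazy traces from $\Sscr_0$ are exactly the sequences of
unions $\Escr\uplus\Hscr$ along sequences of split steps from
$(\Sscr_0,\emptyset)$.
\end{lemma}
\begin{proof}
Split steps yield a lazy trace by definition. Conversely, take a lazy trace and
fix the occurrences of facts that each step consumes. Put a created light fact
into $\Escr$ exactly if that occurrence is consumed later. By
Proposition~\ref{prop:bounds}, $\Escr$ contains at most $w(\Sscr_0)$ heavy facts,
$m$ initial light facts and $v\,w(\Sscr_0)$ other light facts. \qed
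\end{proof}

\subsubsection{Matching as Graph Reachability}
Consider a pattern with light atoms $R_1@X_1,\ldots,R_r@X_r$. A \emph{case} of it
consists of
\begin{itemize}
\item a ground substitution $\theta$ for the term variables of $R_1,\ldots,R_r$
that gives facts of size at most $k$, and
\item one added constraint $X_i<X_j$, $X_i=X_j$ or $X_i>X_j$ for each pair $i<j$
with $R_i\theta=R_j\theta$.
\end{itemize}
Let $\mu_i$ be one plus the number of added equalities that involve $X_i$. Every
match falls under a case. If timestamps $x_1,\ldots,x_r$ satisfy the constraints
of a case, the light atoms become a sub-multiset of $\Sscr$ exactly when
\begin{equation}
\label{eq:label}
\Sscr \text{ contains at least } \mu_i \text{ copies of } R_i\theta@x_i,
\quad\text{for } i=1,\ldots,r.
\end{equation}
Under (S1) and (S3) we use instead a single case per pattern, with empty
$\theta$, no added constraints and all $\mu_i=1$. It has the same property.

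Let $q$ be the total number of cases. Then
$q\leq N(|\Sigma|+1)^{kv}3^{v^2}$ in general, and $q\leq N$ under (S1) and (S3).

In a case $Q$, the original and added constraints among $X_1,\ldots,X_r$ amount to
inequalities $X_j\geq X_i+c$ with $|c|\leq d$. A \emph{solution} of $Q$ in $\Sscr$
is a tuple $x\in\Nat^r$ that satisfies these inequalities and~(\ref{eq:label}).

The graph $\Gscr_Q(\Sscr)$ has the vertices $(i,p)$ with $1\leq i\leq r$ and
\emph{position} $p\in\Nat$. The vertex $(i,p)$ stands for the assertion
$X_i\geq p$, and the edges are implications:
\begin{itemize}
\item \emph{down} edges $(i,p+1)\to(i,p)$;
\item \emph{guard} edges $(i,p)\to(j,p+c)$, for each inequality $X_j\geq X_i+c$
and each $p$ with $p+c\geq0$;
\item \emph{skip} edges $(i,p)\to(i,p+1)$, whenever $\Sscr$ has fewer than $\mu_i$
copies of $R_i\theta@p$.
\end{itemize}
Each edge changes the position by at most $d$. This threshold encoding of
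two-variable inequalities is classical; see~\cite{hochbaum}.

\begin{lemma}
\label{lem:path}
Let $0\leq\ell_i\leq u_i$ be integers, for $1\leq i\leq r$. Then $Q$ has a
solution in $\Sscr$ with $\ell_i\leq x_i\leq u_i$ for all $i$ if and only if
$\Gscr_Q(\Sscr)$ has no path from a \emph{source} $(i,\ell_i)$ to a \emph{sink}
$(j,u_j+1)$.
\end{lemma}
\begin{proof}
Given such a solution, the set $\{(i,p): p\leq x_i\}$ contains all sources and no
sink. It is closed under down and guard edges. It is closed under skip edges
because none starts at $(i,x_i)$.

Conversely, suppose that no sink is reachable from the sources. Because of the
down edges, no $(i,p)$ with $p>u_i$ is reachable. Let $x_i$ be the largest $p$ for
which $(i,p)$ is reachable, so that $\ell_i\leq x_i\leq u_i$. An inequality
$x_j\geq x_i+c$ is trivial if $x_i+c<0$ and follows from a guard edge otherwise.
By maximality no skip edge starts at $(i,x_i)$, which gives~(\ref{eq:label}). \qed
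\end{proof}

\subsubsection{Summaries}
Let $(\Escr,\Hscr)$ have global time $t$. Its \emph{marks} are $0$ and the
timestamps in $\Escr$, including $t$. A position $p\leq t+2d$ is \emph{kept} if it
is within distance $2d$ of a mark, and \emph{dropped} otherwise. Thus every
dropped position is below $t-2d$. A vertex is kept or dropped according to its
position.

A \emph{bypass} of a case $Q$ is an ordered pair of kept vertices joined in
$\Gscr_Q(\Escr\uplus\Hscr)$ by a path that has at least one inner vertex and whose
inner vertices are all dropped. Paths may repeat vertices.

\begin{definition}
The \emph{summary} of $(\Escr,\Hscr)$ consists of
\begin{enumerate}
\item the explicit part $\Escr$;
\item a \emph{table} giving, for each kept position $p$ and each fact $R_i\theta$
of a case, the number of copies of $R_i\theta@p$ in $\Hscr$, capped at $v$;
\item the set of bypasses of each case.
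\end{enumerate}
Call the marks and kept positions \emph{listed}, and let $\Delta=\Dmax+2d+1$. The
\emph{$\delta$-summary} replaces each listed position by its rank among them, and
records $\min(p'-p,\Delta)$ for consecutive listed positions $p<p'$.
\end{definition}

The last step is the truncation used for $\delta$-configurations
in~\cite{mscs,source}. The bypasses account for the unbounded part of the
archive. The next lemma, proved in Appendix~\ref{app:bisim}, says that nothing
else about that part is ever needed.

\begin{lemma}
\label{lem:bisim}
There is a polynomial in $N$, $w(\Sscr_0)$, $d$ and $q$ that bounds the size of
$\delta$-summaries and the space needed for the following tasks.
\begin{enumerate}
\item Compute the $\delta$-summary of $(\Sscr_0,\emptyset)$.
\item Given only the $\delta$-summary of a reachable split configuration
$(\Escr,\Hscr)$, decide whether $\Escr\uplus\Hscr$ is critical, and enumerate the
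$\delta$-summaries of its successors under split steps, indicating which step is
a Tick.
\end{enumerate}
\end{lemma}

Both verification problems now become searches for cycles in a finite graph. This
gives the following theorems, proved in Appendix~\ref{app:upper}.

\begin{theorem}
\label{th:pspace}
Assume a unary bound on the size of facts. For instances that come with a
weighting $w$ written in unary and are simple for $w$, realizability and
survivability are PSPACE-complete.
\end{theorem}

\begin{theorem}
\label{th:exp}
Assume a unary bound on the size of facts. For timed MSRs that have a weighting,
realizability and survivability are in EXPSPACE.
\end{theorem}

Taking all weights equal to $1$ in Theorem~\ref{th:pspace} recovers the PSPACE
upper bound of~\cite{source}. Neither theorem requires progressing rules.

\begin{remark}
The upper bounds hold for any time sampling that permits Tick exactly when none
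of finitely many given patterns has a match. These patterns are counted among
those of the instance, and the proofs are unchanged. This covers the lazy
sampling, the unrestricted one, and those in which only some rules are urgent.
\end{remark}

\subsection{Lower Bounds and the Trichotomy}

By linear programming duality, a set of shapes without a positive weighting has a
repeatable sequence of shapes that accumulates facts of some predicate $P$. These
facts can hold the computation of a Turing machine that uses exponential space.
If there is no weighting at all, the sequence can be chosen so that it also
consumes $P$, and the facts can then serve as counters. The proofs are in
Appendices~\ref{app:rounds}--\ref{app:minsky}.

\begin{theorem}
\label{th:hard}
Let $\Phi$ have a weighting $w$ but no positive weighting. Then realizability and
survivability are EXPSPACE-hard for $\Phi$-systems with progressing rules and a
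unary bound on the size of facts. This holds for instances satisfying (S1) and
(S3), and also for instances satisfying (S2) and (S3).
\end{theorem}

Since $\mathrm{PSPACE}\neq\mathrm{EXPSPACE}$, neither (S1) nor (S2) can be omitted
from Theorem~\ref{th:pspace}.

\begin{theorem}
\label{th:undec}
Let $\Phi$ have no weighting. Then realizability and survivability are undecidable
for $\Phi$-systems, even with progressing rules, $k=2$ and $\Dmax=1$.
\end{theorem}

\begin{corollary}
\label{cor:tri}
Fix a finite set $\Phi$ of shapes. For $\Phi$-systems with the lazy time sampling
and a unary bound on the size of facts, realizability and survivability are both
\begin{enumerate}
\item PSPACE-complete, if $\Phi$ has a positive weighting;
\item EXPSPACE-complete, if $\Phi$ has a weighting but no positive one;
\item undecidable, if $\Phi$ has no weighting.
\end{enumerate}
In the second alternative, both are PSPACE-complete on the instances that are
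simple for a fixed weighting of $\Phi$. Which alternative holds can be decided
from $\Phi$ in polynomial time.
\end{corollary}
\begin{proof}
As $\Phi$ is fixed, its weights are constants, and for a positive weighting every
instance is simple. Every PTS is, up to renaming, a $\Phi$-system without light
predicates, so PSPACE-hardness follows from~\cite{source}. The rest is
Theorems~\ref{th:pspace}--\ref{th:undec} and Proposition~\ref{prop:lp}. \qed
\end{proof}

\section{Related and Future Work}
\label{sec:related}

We have replaced the balanced condition by weightings and classified all finite
sets of rule shapes, for discrete time and facts of bounded size. The
classification concerns classes of systems. An individual system without a
weighting may of course still be easy to verify.

The closest work is~\cite{source}, from which we take the model, the two problems
and PSPACE-hardness. Its sequel~\cite{report} proves PSPACE-completeness of
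recoverability and reliability for PTS. Non-critical reachability in dense time is
PSPACE-complete for balanced systems~\cite{dense}, and time-bounded resilience of
balanced, progressing scenarios is studied in~\cite{resilience}. In all of these,
the number of facts stays constant along a trace. The three later papers allow
fresh values, which we have not considered.

A positive weighting is the classical certificate of structural boundedness of a
Petri net~\cite{murata}. The first alternative of Corollary~\ref{cor:tri} is
therefore a small step from~\cite{source}, as is dropping the progressing
condition. The new content lies in the facts of weight zero and in the exact
boundary. Testing for zero by urgency goes back to time Petri nets~\cite{jones}.
Akshay, Genest and H\'elou\"et~\cite{akshay} regain decidability for unbounded
nets by confining urgency to transitions that consume from bounded places. Here
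every rule is urgent, and its applicability may depend on timestamp comparisons in
the unbounded part.

Facts that are never consumed are familiar from untimed MSR models of security
protocols~\cite{durgin}. Without timestamps and fresh values, a size bound leaves
only finitely many distinct such facts, which is not so here. Replacing a history
by bounded auxiliary data is the idea of Chomicki's encoding for temporal
integrity constraints~\cite{chomicki}, and metric queries over a given log are
studied in~\cite{brandt}. Lemma~\ref{lem:path} adapts the description of monotone
two-variable integer programs by closed sets of a graph~\cite{hochbaum}. Our use
of it is to show that reachability between a few vertices of that graph can be
maintained along an infinite trace. Comparing Turing machine configurations across
an exponential delay is a standard device in real-time logics~\cite{alur}.

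Several questions remain. We have not shown that (S3) is needed in
Theorem~\ref{th:pspace}. We have not treated the time-bounded problems
of~\cite{source}, or dense time, for weighted systems. Finally, our algorithm has
not been implemented, and it would be useful to test summaries in a tool such as
Maude.

\appendix

\section{Computing a weighting (Proposition~\ref{prop:lp})}
\label{app:lp}

\begin{proof}
Consider the cone defined by $w(P)\geq0$ for $P\in\Pi$ and $w\cdot(a-b)\geq0$ for
$(a,b)\in\Phi$. For each of these inequalities, linear programming finds in
polynomial time a rational point of the cone at which it is strict, if there is
one~\cite{schrijver}. Let $w^*$ be the sum of the points found, scaled to
integers. An inequality that is strict anywhere in the cone is strict at $w^*$.

Suppose that $w$ is a weighting. If a shape consumes $P$ and $w^*(P)=0$, then
$w(P)=0$. The shape therefore loses weight under $w$, and hence under $w^*$. So
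$w^*$ is a weighting, and it is positive if $w$ is. It thus suffices to test
$w^*$. For a timed MSR, let $\Pi$ contain all predicates except $Time$, and let
$\Phi$ be the set of shapes of its rules. \qed
\end{proof}

\section{Bisimulation result (Lemma~\ref{lem:bisim})}
\label{app:bisim}

Let $(\Escr,\Hscr)$ be reachable, with global time $t$ and
$\Sscr=\Escr\uplus\Hscr$. We work with its summary first and pass to the
$\delta$-summary afterwards. Since $\mu_i\leq v$, the explicit part and the table
determine all edges of $\Gscr_Q(\Sscr)$ between kept vertices.

\paragraph{Finding matches.}
Given a pattern, enumerate its cases $Q$. For each, enumerate the injective
assignments of the heavy atoms to occurrences of facts in $\Escr$. Retain those
that are given by a substitution extending $\theta$ and that satisfy the
constraints between heavy atoms. No match is missed, as all heavy facts lie in
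$\Escr$.

Each constraint between a heavy and a light atom now gives bounds $X_i\geq e+c$ or
$X_i\leq e+c$, where $e$ is a mark and $|c|\leq d$. Add the bounds
$0\leq X_i\leq t+d$, which all light facts satisfy. Let $\ell_i$ be the greatest
lower bound and $u_i$ the least upper bound on $X_i$. The assignment extends to a
match under $Q$ exactly if $Q$ has a solution within these bounds. If some
$\ell_i>u_i$, there is none. Otherwise Lemma~\ref{lem:path} applies. The positions
$\ell_i$ and $u_i+1$ lie in $[0,t+d+1]$ and within $d+1\leq2d$ of a mark, so all
sources and sinks are kept.

If a sink is reachable from a source, then some sink is reachable without going
beyond position $t+2d$. Indeed, suppose that a path from a source leaves
$[0,t+d]$, and let $(j,p)$ be its first vertex outside. Then
$u_j+1\leq p\leq t+2d$, and down edges lead from $(j,p)$ to the sink $(j,u_j+1)$.

Cut such a path at its kept vertices. Each piece is an edge between kept vertices
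or witnesses a bypass. Conversely, any chain of such edges and bypasses expands to
a path. Hence the summary decides whether the assignment extends to a match. In
particular, it decides whether $\Sscr$ is critical and whether Tick is permitted.

\paragraph{Applying rules.}
To enumerate the instantaneous split steps, proceed in the same way, but also
assign the consumed light atoms injectively to occurrences in $\Escr$. If
$R_i@X_i$ is assigned to $R_i\theta@e$, add the bounds $e\leq X_i\leq e$.
Condition~(\ref{eq:label}) ensures that $\Sscr$ has enough copies for the consumed
atoms and the side condition together. The case and the assignment fix all term
variables and the global time, so they determine the consumed and created facts.
Finally, enumerate the ways to distribute the created light facts between the two
parts that leave at most $B$ explicit facts.

\paragraph{Updating the summary.}
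Let a split step lead to $(\Escr',\Hscr')$, with union $\Sscr'$ and global time
$t'\in\{t,t+1\}$. Write $K,L$ for the sets of kept and dropped positions before
the step, and $K',L'$ for those after it. Every new mark is at least $t$, while
$L$ lies below $t-2d$ and $L'$ lies below $t'-2d$. Therefore
\[
L\subseteq L',\qquad L'\setminus L\subseteq K,\qquad
K'\subseteq K\cup\{t+2d+1\}.
\]
We already know $\Escr'$. Facts added to the archive have timestamps in
$[t,t+d]\subseteq K$, and no light fact has timestamp $t+2d+1$. So we can compute
the capped counts of $\Hscr'$ on $K\cup K'$. This gives the new table, and all
edges of $\Gscr_Q(\Sscr')$ between vertices with positions in $K$.

The graphs $\Gscr_Q(\Sscr)$ and $\Gscr_Q(\Sscr')$ differ only in skip edges
$(i,p)\to(i,p+1)$ such that a fact with timestamp $p$ was consumed or created.
Such a $p$ is an old mark or is at least $t$. In either event, neither $p$ nor
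$p+1$ lies in $L$. Thus the two graphs have the same edges with an endpoint in
$L$. Every edge of a path witnessing an old bypass has such an endpoint. It
follows that the old bypasses are exactly the pairs of vertices over $K$ joined
\emph{in $\Gscr_Q(\Sscr')$} by a path with at least one inner vertex and all inner
vertices over $L$.

Now take a path witnessing a new bypass. Each of its endpoints is adjacent to a
vertex over $L'$, so its position is below $t'-d\leq t$ and therefore lies in $K$.
Cut the path at its inner vertices over $L'\setminus L$. We obtain a nonempty
chain with the following properties:
\begin{itemize}
\item its endpoints lie over $K\cap K'$ and its intermediate vertices over
$L'\setminus L$;
\item each link is an old bypass or an edge of $\Gscr_Q(\Sscr')$ between vertices
over $K$;
\item it has at least two links, or its only link is an old bypass.
\end{itemize}
Conversely, each such chain expands to a path witnessing a new bypass. So the new
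bypasses are obtained by a graph search among the vertices over $K$.

\paragraph{Passing to $\delta$-summaries.}
The $\delta$-summary determines $\min(p'-p,\Delta)$ for all listed $p<p'$. The
procedures above use the numerical values of positions in only three ways.
\begin{itemize}
\item They compare the difference of two listed positions with an integer of
absolute value at most $\max(\Dmax,2d)<\Delta$. This suffices to evaluate
constraints, compare bounds $e+c$, locate sources, sinks and edges, and decide
which positions stay kept.
\item They insert positions at known offsets above $t$. All listed positions above
$t$ are within $\max(\Dmax,2d)$ of $t$, so their offsets are known exactly, and so
are the new differences.
\item They delete listed positions. Adjacent differences $g,g'$ then merge, and
$\min(g+g',\Delta)$ is determined by $\min(g,\Delta)$ and $\min(g',\Delta)$.
\end{itemize}
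Hence all the procedures can be run on $\delta$-summaries.

\paragraph{Space.}
There are at most $h=(B+1)(4d+1)$ listed positions. A $\delta$-summary consists of
at most $h$ numbers bounded by $\Delta$, at most $B$ facts of size at most $k$
with their ranks, at most $qvh$ table entries, and at most $q(vh)^2$ bits for the
bypasses. This is polynomial in $N$, $w(\Sscr_0)$, $d$ and $q$. The procedures
treat one case, assignment and distribution at a time, and they search graphs with
at most $vh$ vertices.

It remains to compute the initial summary. Its table is zero. Its bypasses are
given by reachability questions among vertices with positions at most $\Dmax+2d$.
These vertices have names of polynomial length, and adjacency is decidable from
the instance and the case in polynomial time. By Savitch's
theorem~\cite{savitch}, polynomial space suffices. \qed

\section{Upper bound proofs (Theorems~\ref{th:pspace} and~\ref{th:exp})}
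\label{app:upper}

\begin{proof}
Consider the finite graph whose nodes are the $\delta$-summaries of reachable
split configurations and whose edges are induced by split steps. By
Lemma~\ref{lem:bisim}, criticality and the outgoing edges do not depend on the
split configuration that represents a node. So every path from the initial node
lifts, step by step, to a sequence of split steps. By Lemma~\ref{lem:split},
infinite paths from the initial node and infinite lazy traces give rise to one
another, with Ticks and critical configurations at the same places.

As the graph is finite, the system is realizable exactly if
\begin{enumerate}
\item[(a)] some path from the initial node leads to a closed walk containing a
Tick, and no node of the path or of the walk is critical.
\end{enumerate}
It satisfies survivability exactly if (a) holds and both of the following fail:
\begin{enumerate}
\item[(b)] some path from the initial node visits a critical node and then reaches
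a nonempty closed walk;
\item[(c)] some nonempty closed walk without Ticks is reachable.
\end{enumerate}
Each condition is checked nondeterministically by generating successors one at a
time, storing only the current node, the node where the closed walk begins, and a
few flags. By Savitch's theorem, each is decidable deterministically in space
polynomial in $N$, $w(\Sscr_0)$, $d$ and $q$.

For a simple instance with unary weights, these four numbers are polynomial in the
input length, which gives membership in PSPACE. Both problems are PSPACE-hard for
PTS with facts of bounded size~\cite[Sect.~5.1]{source}, and such instances are
simple for the constant weighting $1$. This proves Theorem~\ref{th:pspace}.

For Theorem~\ref{th:exp}, Proposition~\ref{prop:lp} supplies a weighting with
polynomially many bits. Then $w(\Sscr_0)$, $d$ and $q$ are at most exponential in
a polynomial of $N$. \qed
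\end{proof}

\section{Writing and erasing facts with prescribed shapes}
\label{app:rounds}

We use Tucker's theorem~\cite{tucker}: for each real matrix $A$ there are vectors
$z\geq0$ and $y$ with $Az=0$ and $A^{\top}y\geq0$ such that $z+A^{\top}y$ is
positive in every coordinate. For rational $A$ these are homogeneous rational
linear conditions, so $z$ and $y$ can be taken integral.

Let $\Gamma$ be the $\Pi\times\Phi$ matrix whose column for $(a,b)$ is $b-a$.
Applying the theorem to $A=[\,-\Gamma\mid I\,]$ gives $x\in\Nat^\Phi$ and
$y\in\Nat^\Pi$ with
\[
\Gamma x\geq0,\qquad \Gamma^{\top}y\leq0,\qquad
y+\Gamma x>0,\qquad x-\Gamma^{\top}y>0 .
\]

Suppose that $\Phi$ has no positive weighting. Then $y(P)=0$ for some $P$, and so
$(\Gamma x)(P)\geq1$.

Suppose that $\Phi$ has no weighting at all. As $y$ is not a weighting, there are
a shape $\varphi=(a,b)$ and a predicate $P$ with $a(P)>0$, $y(P)=0$ and
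$y\cdot a=y\cdot b$. Then $(\Gamma x)(P)\geq1$ and also $x(\varphi)\geq1$. In this
situation we use this $P$.

List the shapes as $(a_1,b_1),\ldots,(a_\lambda,b_\lambda)$, repeating each as
often as $x$ prescribes. Fix an index $l^+$ with $b_{l^+}(P)>0$. If $\Phi$ has no
weighting, also fix $l^-$ with $a_{l^-}(P)>0$.

Let all predicates of $\Pi$ be unary. A fact over $\Pi$ is \emph{spare} if its
argument is the constant $\circ$, and \emph{tagged} otherwise. In the systems
below, each configuration contains exactly one \emph{control fact}, with a
predicate outside $\Pi$. Each instantaneous rule consumes it and creates a control
fact at time $T+1$. Each guard implicitly requires that consumed facts are not in
the future. Thus all rules are progressing, at most one of them is applied per
time unit, and every infinite trace has infinitely many Ticks. An infinite lazy
trace always exists, since Tick is permitted when nothing else applies.

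A \emph{round} from the control fact $K_1$ to the control fact $K_{\lambda+1}$
consists of the rules
\[
Time@T,\ K_l@T,\ \Jscr_l\ \lra\ Time@T,\ K_{l+1}@(T+1),\ \Jscr_l'
\qquad(1\leq l\leq\lambda).
\]
For each $P'\in\Pi$, the multiset $\Jscr_l$ has $a_l(P')$ atoms $P'(\circ)$, each
with its own time variable, and $\Jscr'_l$ has $b_l(P')$ facts $P'(\circ)@T$. No
other rule consumes $K_1,\ldots,K_\lambda$. We use two variants:
\begin{itemize}
\item a round that \emph{writes $u$} has $P(u)$ in place of one $P(\circ)$ in
$\Jscr'_{l^+}$;
\item a round that \emph{erases $u$} has $P(u)$ in place of one $P(\circ)$ in
$\Jscr_{l^-}$.
\end{itemize}
In both variants, rule $l$ has the shape $(a_l,b_l)\in\Phi$.

All facts of the initial configuration have timestamp $0$. It contains
$\sum_l a_l(P')$ spare facts for each $P'\in\Pi$, which is enough for a whole
round. A round changes the number of spare $P'$-facts by $(\Gamma x)(P')\geq0$,
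except that for $P'=P$ the change is one less when writing and one more when
erasing. As $(\Gamma x)(P)\geq1$, every round starts with enough spare facts.

Consequently, a lazy trace that reaches $K_1@t$ applies rule $l$ of the round at
time $t+l-1$ and ends the round with $K_{\lambda+1}@(t+\lambda)$. For an erasing
round this presupposes that a fact $P(u)$ is present. The only effect on tagged
facts is that one $P(u)$ is added or removed.

Finally, let $w$ be any weighting of $\Phi$. Then
$0\leq w\cdot\Gamma x=\sum_l w\cdot(b_l-a_l)$, and no summand is positive. So all
summands vanish, and \emph{no rule of a round consumes a light fact}.

\section{Encoding of a Turing machine that uses exponential space
(Theorem~\ref{th:hard})}
\label{app:tm}

Fix a deterministic one-tape machine $\Mscr$ that decides an EXPSPACE-complete
language. On inputs of length $n\geq1$ let it visit only the cells
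$1,\ldots,Z-2$, where $Z=2^s>n+2$ and $s$ is polynomial in $n$. Write a machine
configuration as the symbol $\#$ followed by the cells $1,\ldots,Z-1$, with the
state attached to the scanned cell. The last cell is always blank. Let the halting
configuration repeat forever, and concatenate the successive configurations into a
sequence $z_0z_1z_2\cdots$. Let $z_j$ be blank for $j<0$.

The input determines $z_0,\ldots,z_n$. For $j>n$ we have
\begin{equation}
\label{eq:rec}
z_j=f(z_{j-Z-1},\,z_{j-Z},\,z_{j-Z+1}),
\end{equation}
where $f$ is the local transition function of $\Mscr$. It returns its middle
argument if that is $\#$ or if no argument carries a state, so~(\ref{eq:rec}) is
also correct for $n<j\leq Z$.

The system runs in phases $j=0,1,2,\ldots$ of length $\Lambda=\lambda+1$. At time
$j\Lambda$ the control predicate records $\min(j,n+1)$, $z_{j-Z-1}$ and $z_{j-Z}$.
A \emph{read} rule of shape $(0,0)$ then obtains $z_{j-Z+1}$ and determines $z_j$,
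from the input or by~(\ref{eq:rec}). It starts a round that writes a tag
containing $z_j$ and leads to the control fact of phase $j+1$. The tagged fact of
phase $j$ has timestamp $j\Lambda+l^+$. We implement reading in two ways.

\paragraph{Ground atoms and binary constants.}
The tag is the constant $z_j$, and the configuration contains a fact $Start@0$
with a predicate outside $\Pi$. There are two kinds of read rules.
\begin{itemize}
\item One has the side condition $Start@T_0$ and the guard
$T_0>T-(Z-1)\Lambda$. It reads a blank, and applies exactly in the phases $j<Z-1$.
\item For each symbol $z$, one has the side condition $P(z)@T'$ and the guard
$T=T'+\bigl((Z-1)\Lambda-l^+\bigr)$. It reads $z$. In phase $j$ the guard says
$T'=(j-Z+1)\Lambda+l^+$. This is negative if $j<Z-1$, and otherwise it is the
timestamp of the tagged fact of phase $j-Z+1$.
\end{itemize}
So the correct symbol is always read. All light atoms are ground, and (S1) holds.

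\paragraph{Term variables and small constants.}
Say that phase $j$ has \emph{address} $j\bmod Z$ and belongs to \emph{block}
$\beta=\lfloor j/Z\rfloor$. The control fact now also carries the address, as $s$
bit arguments, together with the parity $\pi$ of $\beta$ and a flag telling
whether $\beta=0$. The tag of phase $j$ is the term $g(j\bmod Z,z_j)$, with the
address written as $s$ bits. The configuration contains two marker facts
$M_0,M_1$, with predicates outside $\Pi$.

A read rule computes the next address $\alpha=(j+1)\bmod Z$, which is passed
through the round in the control fact. This takes $s+1$ versions of the rule, one
for each number of trailing ones in the address, with variables for the higher
bits.
\begin{itemize}
\item If $\alpha=0$, the rule reads $\#$ and replaces $M_{1-\pi}$ by
$M_{1-\pi}@T$. The parity and the flag are updated for the next phase.
\item If $\alpha\neq0$ and $\beta=0$, it reads a blank.
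\item If $\alpha\neq0$ and $\beta\geq1$, it reads $z$ under the side condition
$M_{1-\pi}@T_1$, $P(g(\alpha,z))@T'$ and the guard $T'>T_1$.
\end{itemize}
The first two read $z_{j-Z+1}$ by the definition of the sequence. In the third,
$M_{1-\pi}$ has timestamp $0$ if $\beta=1$. Otherwise it was last renewed at the
start of the final phase of block $\beta-2$. No tag with address $\alpha$ has yet
been written in block $\beta$. So the only matching facts are that of phase
$j-Z+1$ and, if $\alpha=Z-1$ and $\beta\geq2$, that of the final phase of block
$\beta-2$. When both match, both hold a blank. Again the correct symbol is read.
Here $k=O(s)$ and $d=1$, so (S2) holds.

\paragraph{Conclusion.}
Declare a configuration critical if it has a tagged fact whose symbol carries the
rejecting state. Every infinite lazy trace writes $z_0,z_1,\ldots$ in order. Hence
all such traces are good if $\Mscr$ accepts, and none is good if $\Mscr$ rejects.
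Realizability and survivability are thus both equivalent to acceptance. As $\Phi$
is fixed, both constructions take polynomial time. Rounds consume no light facts,
so each pattern has at most one light atom and (S3) holds. \qed

\section{Encoding of a two-counter machine (Theorem~\ref{th:undec})}
\label{app:minsky}

It is undecidable whether a deterministic two-counter machine halts when started
with zero counters~\cite{minsky}. We represent its current instruction $\iota$ by
a control fact $I_\iota$, and the value of counter $j$ by the number of facts
$P(c_j)$. Since $\Phi$ has no weighting, both writing and erasing rounds are
available.

An instruction $\iota$ that increments counter $j$ and jumps to $\iota'$ becomes a
round from $I_\iota$ to $I_{\iota'}$ that writes $c_j$.

Consider an instruction $\iota$ that decrements counter $j$ and jumps to $\iota'$
if the counter is positive, and jumps to $\iota''$ otherwise. It becomes the two
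rules of shape $(0,0)$
\[
\begin{array}{l}
Time@T,\ P(c_j)@T',\ I_\iota@T\ \lra\ Time@T,\ P(c_j)@T',\ I'_\iota@(T+1),\\[2pt]
Time@T,\ I_\iota@T'\mid T=T'+1\ \lra\ Time@T,\ I_{\iota''}@(T+1),
\end{array}
\]
together with a round from $I'_\iota$ to $I_{\iota'}$ that erases $c_j$.

Suppose that the configuration contains $I_\iota@t$ at global time $t$. If the
counter is positive, the first rule applies. The lazy time sampling forbids a
Tick, so this rule is taken, and the erasing round finds a fact $P(c_j)$. If the
counter is zero, no rule applies at time $t$. Time then advances, and the second
rule is taken.

Every infinite lazy trace therefore follows the run of the machine. Declare a
configuration critical if it contains the control fact of the halting instruction.
If the machine halts, no infinite lazy trace is good. If it does not halt, all of
them are. So realizability and survivability are both equivalent to non-halting.
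All facts have size at most $2$, and $\Dmax=1$. \qed

\end{document}
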